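# Constrained Best Approximation from Decomposable Sets with Infinitely Many Interpolation Conditions

Claude

*Autonomous unpublished manuscript*

Chui, Deutsch, and Ward showed that the best approximation to $x$ from a closed convex cone, subject to finitely many interpolation conditions, is the best approximation to a perturbation of $x$ from a subcone. We remove the finiteness assumption. For decomposable closed convex sets in $L_2(\mu;H)$, with $H$ any Hilbert space, the representation holds for all such sets and all admissible data, with parameters bounded on bounded sets of $x$, if and only if the interpolation operator satisfies a chain condition involving only linear subspaces. The original theorem is the case of a one-point measure and an operator of finite rank. Applications are given to shape-preserving interpolation of lacunary Fourier data.

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, $A\colon X\to Y$ a bounded linear operator, $C\subset X$ a closed convex set, and $d\in AC$. Shape-preserving interpolation leads to the problem of describing the best approximation $P_K(x)$ to $x\in X$ from

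$$K=C\cap A^{-1}(d).$$

Building on [15, 4], Chui, Deutsch, and Ward [5, Theorem 2.6] solved this problem for arbitrary admissible data when $C$ is a cone and $Y$ is *finite-dimensional*. Their solution is

$$P_K(x)=P_{C_F}(x+A^*y),$$

where $C_F$ is the part of $C$ lying over the minimal face $F$ of $AC$ containing $d$, and $y\in Y$ is chosen to make the right side interpolate. Deutsch, Li, and Ward [6] extended this to closed convex sets, again for finite-dimensional $Y$. Related multiplier theorems are due to Borwein and Wolkowicz [2] and, for pointwise bounds, to Wachsmuth [18].

When $Y$ is infinite-dimensional, a suitable $y$ need not exist. It does exist under interiority conditions on the data ([5, Theorem 4.7]; see [7] for a comparison of such conditions), or under closedness conditions on the particular pair $C$, $A^{-1}(d)$ [5, Theorem 4.6]. Otherwise there are limiting characterizations [10], or exact ones that assume the dual problem has a solution, as in the recent paper of Pouchol, Trélat, and Zhang [14, Theorem 1.4].

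This paper has two aims. The first is to prove the exact formula, for arbitrary admissible data, under a hypothesis on $A$ alone that allows infinite rank. We take $X=L_2(\mu;H)$ and assume that $C$ is decomposable, that is, defined by pointwise constraints. These may be curved, infinite-dimensional, and without interior. If $\mu$ is a point mass, every closed convex subset of the Hilbert space $H$ qualifies. The hypothesis, which we call the *chain condition*, is that the reduced minimum modulus of $A$ stays away from zero along each increasing sequence of decomposable closed subspaces. Every operator of finite rank satisfies it, so Theorem 2.7 contains the representation by $C_F$ from [5] and [6]. It also gives a bound for $y$ and an error bound for the interpolation conditions.

The second aim is to show that this hypothesis is the right one. It is necessary, already for cones, if $y$ is to stay bounded on bounded sets of $x$ (Theorem 3.1). Mere existence of $y$ forces it when the data depend on at most half the dimensions of $H$ (Theorem 3.2), and when $\mu$ is a point mass (Theorem 3.3). We do not prove that existence alone forces it in every case.

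Conditions of this type have a history for coordinate subspaces. They occur in Stewart's theorem on weighted projections [16], in its infinite-dimensional version [1], and in the theory of Riesz frames [3]. In finite dimensions they are tied to Hoffman's error bound [9] for box constraints [13]. These ideas lie behind Lemma 2.6. What is new in our argument is the passage from such linear estimates to arbitrary convex constraints and boundary data.

Section 2 contains the representation theorem. Section 3 treats the converse, and derives a structural restriction on $A$ when $\dim H\ge2$. In Section 4 we prescribe infinitely many Fourier coefficients of functions with values in the positive semidefinite, increasing, or convex cone.

## 2. Best Approximation from Constrained Decomposable Sets

Throughout, $(T,\mu)$ is a nonzero $\sigma$-finite measure space, $H$ and $Y$ are real Hilbert spaces, $X=L_2(\mu;H)$, and $A\colon X\to Y$ is bounded and linear. We write $f\cdot g$ and $|f|$ for the pointwise inner product and norm, and $\langle f,g\rangle$ and $\|f\|$ for the integrated ones. A change of density is unitary and commutes with multiplication by characteristic functions, so we may and do assume that $\mu(T)=1$.

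A set $C\subset X$ is *decomposable* if $\chi_Ef+\chi_{T\setminus E}\,g\in C$ whenever $f,g\in C$ and $E$ is measurable (cf. [8]). Any set of the form $\{f\mid f(t)\in C(t)\text{ a.e.}\}$ is decomposable. Let $\mathcal L$ denote the family of decomposable closed linear subspaces of $X$.

**Lemma 2.1.** *Let $L\in\mathcal L$.*

(1) *$P_L$ commutes with each $\chi_E$, and $|P_Lf|\le|f|$ a.e.*

(2) *If $f\in L$ and $g\in L^\perp$, then $f\cdot g=0$ a.e.*

(3) *If $f\in L$, $\varphi$ is a measurable real function, and $\varphi f\in X$, then $\varphi f\in L$.*

*Proof.* The subspace $L$ is invariant under the self-adjoint operator $\chi_E$, which therefore commutes with $P_L$. Hence $\|\chi_EP_Lf\|\le\|\chi_Ef\|$ for every $E$, which gives (1). In (2), we have $\int_Ef\cdot g\,d\mu=0$ for every $E$. For (3), approximate $\varphi$ by simple functions dominated by $|\varphi|$. ∎

**Definition 2.2.** For $L\in\mathcal L$, put

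$$\gamma(L)=\inf\{\|Au\|/\|u\|\mid u=P_LA^*y\ne0,\ y\in Y\},$$

with $\inf\varnothing=\infty$. We say that $A$ satisfies the *chain condition* if $\inf_j\gamma(L_j)>0$ for every sequence $L_1\subset L_2\subset\cdots$ in $\mathcal L$.

Constant sequences are allowed, and the infimum may depend on the sequence. The number $\gamma(L)$ is the reduced minimum modulus of $A|_L$. We recall its standard properties [11, Chap. IV, §5]. It is positive if and only if $AL$ is closed, and

$$\gamma(L)=\inf_{f\in L,\ Af\ne0}\frac{\|Af\|}{\operatorname{dist}(f,L\cap\ker A)}=\inf\{\|P_LA^*y\|\mid y\in\overline{AL},\ \|y\|=1\}.\tag{2.2.1}$$

In particular,

$$\gamma(L)\le\gamma(L')\quad\text{if } L\subset L'\text{ and }AL=AL'.\tag{2.2.2}$$

If $A$ has finite rank, the spaces $AL_j$ are closed and eventually constant. Thus (2.2.2) shows that $A$ satisfies the chain condition.

**Definition 2.3.** Let $C$ be closed and convex, $d\in AC$, and $K=C\cap A^{-1}(d)$. As in [5], let $F$ be the smallest convex extremal subset of $AC$ containing $d$, and let $C_F=C\cap A^{-1}(F)$. We write $G=\overline{C_F}$.

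**Lemma 2.4.** *With this notation:*

(1) $C_F=\{c\in C\mid\lambda c+(1-\lambda)g\in K\text{ for some }g\in C,\ 0<\lambda<1\}$.

(2) *If $C$ is decomposable, so are $C_F$ and $G$.*

(3) *If $Y$ is finite-dimensional, then $G=C_F$.*

*Proof.* Statement (1) follows from the usual description of the minimal face: $F$ consists of those $e\in AC$ for which $d=\lambda e+(1-\lambda)e'$ with $e'\in AC$ and $0<\lambda<1$.

(2) Let $c,c'\in C_F$. Averaging the two points of $K$ supplied by (1), and decreasing $\lambda$, we find $k\in K$, $g,g'\in C$, and $\lambda\in(0,1)$ with

$$k=\lambda c+(1-\lambda)g=\lambda c'+(1-\lambda)g'.$$

Using the first representation on $E$ and the second off $E$ shows that $\chi_Ec+\chi_{T\setminus E}\,c'\in C_F$. Closures of decomposable sets are decomposable.

(3) Since $F$ is a face, $F=AC\cap\operatorname{aff}F$. Hence $C_F=C\cap A^{-1}(\operatorname{aff}F)$, which is closed. ∎

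A *direction field* in $L\in\mathcal L$ is a function $\nu\in L$ with $|\nu|\in\{0,1\}$ a.e. For $f\in L$, the function $\operatorname{sgn}f=f/|f|$, taken to be zero where $f=0$, is such a field. Put

$$L_\nu=\{f\in L\mid f\cdot\nu=0\text{ a.e.}\}.$$

Then $L_\nu\in\mathcal L$, and $P_{L_\nu}f=f-(f\cdot\nu)\nu$ for $f\in L$.

**Lemma 2.5.** *Suppose that $A$ satisfies the chain condition and $L\in\mathcal L$. Then there are $\beta,\theta>0$ and a finite set $\Phi\subset L$ such that $\gamma(L_\nu)\ge\beta$ for every direction field $\nu\in L$ satisfying*

$$\|\nu\cdot f\|<\theta\qquad(f\in\Phi).\tag{2.5.1}$$

*Proof.* We begin with an observation. Let $Z$ be an intersection of finitely many spaces $L_{\nu_i}$, and let $u\in Z$. Pointwise Gram–Schmidt orthogonalization of the $\nu_i$ gives direction fields $e_1,\dots,e_p\in L$ such that

$$|P_Z\nu|^2=|\nu|^2-\sum_i(\nu\cdot e_i)^2$$

for every direction field $\nu\in L$. With $e=\operatorname{sgn}P_Z\nu$, we have $Z\cap L_\nu=Z_e$, so $|u-P_{Z\cap L_\nu}u|=|u\cdot e|$. This is at most $|u|$ everywhere. Since $u\cdot\nu=u\cdot P_Z\nu$, it is at most $2|u\cdot\nu|$ wherever $\sum_i(\nu\cdot e_i)^2\le3/4$. Consequently,

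$$\|u-P_{Z\cap L_\nu}u\|\to0\quad\text{as}\quad\|\nu\cdot u\|+\sum_i\|\nu\cdot e_i\|\to0.\tag{2.5.2}$$

Suppose the lemma is false. We choose inductively direction fields $\nu_j\in L$ with $\gamma(L_{\nu_j})<1/j$. With each $\nu_j$ we choose $y_j\in Y$ and $\tau_j>0$ such that

$$\|Au\|<\|u\|/j\quad\text{whenever}\quad\|u-P_{L_{\nu_j}}A^*y_j\|\le\tau_j.$$

For $j\le l$, put $Z_{j,l}=L_{\nu_j}\cap\dots\cap L_{\nu_l}$ and $u_{j,l}=P_{Z_{j,l}}A^*y_j$. The assertion of the lemma fails for every $\beta$, $\theta$, and $\Phi$. Hence (2.5.2) allows us to choose $\nu_{l+1}$ so that, in addition,

$$\|u_{j,l+1}-u_{j,l}\|\le2^{-l}\tau_j\qquad(j=1,\dots,l).$$

The spaces $Z_j=\bigcap_{l\ge j}L_{\nu_l}$ form an increasing sequence in $\mathcal L$. The vector $P_{Z_j}A^*y_j=\lim_lu_{j,l}$ lies within $\tau_j$ of $u_{j,j}$. Thus $\gamma(Z_j)<1/j$ for every $j$, contrary to the chain condition. ∎

The next lemma is an estimate of Hoffman's type for a field of rays.

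**Lemma 2.6.** *Let $\nu$ be a direction field in $L\in\mathcal L$ such that $\gamma(L_{\chi_E\nu})\ge\beta>0$ for every measurable $E$. Put $B=P_LA^*$ and $R=\{\varphi\nu\mid0\le\varphi\in L_2(\mu)\}$. Then for each $y\in Y$ there is a $y'\in Y$ with*

$$By'\in R,\qquad\|y-y'\|\le\beta^{-1}\operatorname{dist}(By,R).$$

*Proof.* The set $R$ is a closed convex cone, and $P_Rf=(f\cdot\nu)_+\nu$. For $\tau>0$, let $z=z_\tau$ minimize

$$\tau\|z-y\|^2+\operatorname{dist}(Bz,R)^2$$

over $Y$, and put $u=Bz-P_RBz\in L$. Differentiation gives $Au=\tau(y-z)$. With $E=\{Bz\cdot\nu>0\}$, we have $u=P_{L_{\chi_E\nu}}A^*z$. Hence

$$\beta\|u\|\le\|Au\|=\tau\|y-z\|.\tag{2.6.1}$$

Also, $\langle u,Bz\rangle=\|u\|^2$, and $\langle u,r\rangle\le0$ for $r\in R$. Therefore

$$\tau\|y-z\|^2=\langle u,By-Bz\rangle\le\langle u,By\rangle\le\|u\|\operatorname{dist}(By,R).$$

Together with (2.6.1), this gives $\|y-z_\tau\|\le\beta^{-1}\operatorname{dist}(By,R)$. Using (2.6.1) again, we see that $\operatorname{dist}(Bz_\tau,R)\to0$ as $\tau\to0$. Any weak cluster point of $z_\tau$ serves as $y'$. ∎

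We come to the main result.

**Theorem 2.7.** *Suppose that $A$ satisfies the chain condition. Let $C\subset X$ be a decomposable closed convex set and $d\in AC$. Then there is a constant $\kappa=\kappa(A,C,d)$ such that, for every $x\in X$, the equation*

$$A[P_G(x+A^*y)]=d\tag{2.7.1}$$

*has a solution $y\in Y$ with*

$$\|y\|\le\kappa(1+\|x\|)\operatorname{dist}(x,K).\tag{2.7.2}$$

*Every solution of* (2.7.1) *satisfies*

$$P_K(x)=P_G(x+A^*y)=P_{C_F}(x+A^*y).\tag{2.7.3}$$

*Moreover,*

$$\operatorname{dist}(f,K)\le\kappa(1+\|f\|)\|Af-d\|\qquad(f\in G).\tag{2.7.4}$$

*Proof.* Suppose first that $y$ solves (2.7.1), and put $k=P_G(x+A^*y)$. Then $k\in K\subset C_F$, so $k$ is also the nearest point of $C_F$ to $x+A^*y$. For $k'\in K$,

$$\langle x-k,k'-k\rangle=\langle x+A^*y-k,k'-k\rangle\le0.$$

This proves (2.7.3), without use of the chain condition.

To prove existence, translate by a point of $K$, so that $0\in K$ and $d=0$. This changes only the value of $\kappa$. Let $L$ be the closed linear span of $C_F$. By Lemma 2.4, $L\in\mathcal L$. Put $B=P_LA^*$, and take $\beta,\theta,\Phi$ from Lemma 2.5.

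Given $x\in X$ and $\varepsilon>0$, let $c$ minimize $\|x-c\|^2+\varepsilon^{-1}\|Ac\|^2$ over $G$. Set

$$y=-\varepsilon^{-1}Ac,\qquad n=P_L(x-c)+By,\qquad\delta=\operatorname{dist}(x,K).$$

Comparison with $P_K(x)$ gives $\|x-c\|\le\delta\le\|x\|$. Minimality gives $\langle n,c-g\rangle\ge0$ for all $g\in G$. Replacing $g$ by $\chi_Eg+\chi_{T\setminus E}\,c$, we obtain

$$n\cdot(c-g)\ge0\quad\text{a.e.}\qquad(g\in G).\tag{2.7.5}$$

Since $\langle y,Ac\rangle\le0$, we also have, for $k\in K$,

$$0\le\langle n,c-k\rangle=\langle x-c,c-k\rangle+\langle y,Ac\rangle\le\delta(2\|x\|+\|k\|).\tag{2.7.6}$$

*Claim.* There is a $\kappa$, independent of $x$ and $\varepsilon$, such that $\|y\|\le\kappa(1+\|x\|)\delta$.

If not, there are $x_j,\varepsilon_j$, with corresponding $c_j,y_j,n_j,\delta_j$, such that

$$\|y_j\|>j(1+\|x_j\|)\delta_j.\tag{2.7.7}$$

Put $\hat n_j=n_j/\|y_j\|$. By (2.7.6), $\langle\hat n_j,c_j-k\rangle\to0$ for each $k\in K$.

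Let $g\in C_F$. Lemma 2.4(1) gives $k=\lambda g+(1-\lambda)g'\in K$, and shows that $g'\in C_F$ as well. Both $\langle\hat n_j,c_j-g\rangle$ and $\langle\hat n_j,c_j-g'\rangle$ are nonnegative, so both tend to zero. By (2.7.5), $\hat n_j\cdot(c_j-g)\to0$ in $L_1(\mu)$. Subtracting the same relation for $g=0$, and using linearity, we get

$$\hat n_j\cdot f\to0\quad\text{in }L_1(\mu)\qquad(f\in\operatorname{span}C_F).$$

Now put $E_j=\{|\hat n_j|>\beta/2\}$ and $\nu_j=\chi_{E_j}\operatorname{sgn}n_j$. Then

$$|\nu_j\cdot f|\le\min\{|f|,\ 2\beta^{-1}|\hat n_j\cdot f|\}.$$

Dominated convergence gives $\|\nu_j\cdot f\|\to0$ for $f\in\operatorname{span}C_F$, and density extends this to $f\in L$. Thus, for large $j$, all the fields $\chi_E\nu_j$ satisfy (2.5.1), and Lemma 2.6 applies to $\nu_j$.

The corresponding cone $R_j$ contains $\chi_{E_j}n_j$, and

$$\|By_j-\chi_{E_j}n_j\|\le\|By_j-n_j\|+\|\chi_{T\setminus E_j}n_j\|\le\delta_j+\tfrac12\beta\|y_j\|.$$

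Hence there is a $y_j'$ with $By_j'\in R_j$ and $\|y_j-y_j'\|\le\delta_j/\beta+\|y_j\|/2$. By (2.7.5) with $g=0$, we have $\nu_j\cdot c_j\ge0$ a.e. Therefore

$$-\varepsilon_j\langle y_j',y_j\rangle=\langle y_j',Ac_j\rangle=\langle By_j',c_j\rangle\ge0.$$

It follows that $\|y_j\|\le\|y_j-y_j'\|$, and so $\|y_j\|\le2\delta_j/\beta$. This contradicts (2.7.7) for large $j$, and the claim is proved.

Fix $x$. Along some sequence $\varepsilon\to0$, we have $y_\varepsilon\to y$ and $c_\varepsilon\to k$ weakly, and $y$ satisfies (2.7.2). Since $Ac_\varepsilon=-\varepsilon y_\varepsilon\to0$, we have $k\in K$. The inequalities $\|x-c_\varepsilon\|\le\delta\le\|x-k\|$ then show that $c_\varepsilon\to k$ in norm. We may thus pass to the limit in

$$\langle x+A^*y_\varepsilon-c_\varepsilon,g-c_\varepsilon\rangle\le0\qquad(g\in G).$$

This gives $k=P_G(x+A^*y)$ and proves (2.7.1).

Finally, return to the original coordinates, take $x=f\in G$, and let $k=P_K(f)$. From $\langle f+A^*y-k,f-k\rangle\le0$ we get $\|f-k\|^2\le\|y\|\,\|Af-d\|$. Now (2.7.2) gives (2.7.4). ∎

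Finitely many arbitrary interpolation conditions can always be added.

**Proposition 2.8.** *If $A$ satisfies the chain condition and $A_1$ is a bounded operator of finite rank on $X$, then $f\mapsto(Af,A_1f)$ satisfies the chain condition.*

*Proof.* Let $(L_j)$ increase in $\mathcal L$, let $0<\beta\le\inf_j\gamma(L_j)$, and put $N_j=L_j\cap\ker A$. The finite-dimensional spaces $A_1N_j$ are eventually constant. Hence there is a $b$, independent of $j$, such that each $v\in A_1N_j$ has a preimage in $N_j$ of norm at most $b\|v\|$.

Given $f\in L_j$, choose $f'\in N_j$ with $\|f-f'\|\le\|Af\|/\beta$. Choose $f''\in N_j$ with $A_1f''=A_1f'$ and $\|f''\|\le b\|A_1f'\|$. Both operators annihilate $f'-f''$, and

$$\|f-(f'-f'')\|\le\beta^{-1}(1+b\|A_1\|)\|Af\|+b\|A_1f\|.$$

Apply (2.2.1). ∎

*Remark.* Theorem 2.7 covers cases in which $d$ is not an interior point even after passage to the face. Let $X=L_2(-1,1)$, $Y=L_2(0,1)$, and $(Af)(t)=f(t)+f(-t)$. Then $\gamma(L)\ge1$ for all $L\in\mathcal L$. If $C$ is the positive cone and $d=1$, then $F$ consists of the bounded nonnegative functions. This set has no interior relative to its span or its closed span.

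## 3. Necessity of the Chain Condition

**Theorem 3.1.** *The following conditions on $A$ are equivalent.*

(1) *$A$ satisfies the chain condition.*

(2) *The conclusions of Theorem 2.7 hold for every decomposable closed convex set $C$ and every $d\in AC$.*

(3) *For every decomposable closed convex cone $C$ and every $d\in AC$, equation* (2.7.1) *has solutions $y=y(x)$, $x\in X$, that are bounded on bounded sets.*

(4) *For every such cone and datum, and every bounded subset of $C_F$, there is a $\kappa$ such that $\operatorname{dist}(f,K)\le\kappa\|Af-d\|$ on that subset.*

*Proof.* Theorem 2.7 gives (1) ⇒ (2), and (2) ⇒ (3) is clear.

(3) ⇒ (4). For $f\in C_F\setminus K$, put $k=P_K(f)$ and $x=k+(f-k)/\|f-k\|$. Then $P_K(x)=k$, and $x$ stays bounded when $f$ does. By (2.7.3), $\langle x+A^*y(x)-k,f-k\rangle\le0$. Hence $\|f-k\|\le\|y(x)\|\,\|Af-d\|$.

(4) ⇒ (1). Suppose that $(L_j)$ increases in $\mathcal L$ and $\inf_j\gamma(L_j)=0$. If some $\gamma(L_j)$ is zero, replace the sequence by a constant one. In either case $\liminf_j\gamma(L_j)=0$. Let $L=\overline{\bigcup_jL_j}$.

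Since $P_{L_j}\to P_L$ strongly, we can select a subsequence inductively, again denoted $(L_j)$, together with vectors

$$f_j=P_{L_j}A^*y_j,\qquad g_j=f_j-P_LA^*y_j,\qquad g_j'=P_{L_{j+1}}g_j$$

such that

$$\|f_j\|=1,\qquad\|Af_j\|<1/j,\qquad\|g_j-g_j'\|\le1/4.$$

Here $g_j'\in L_{j+1}\ominus L_j$. By Lemma 2.1, the fields $\nu_j=\operatorname{sgn}g_j'$ are pointwise orthogonal.

Choose $b_j\ge1$ so large that $h_j=\chi_{\{|f_j|\le b_j\}}f_j$ satisfies $\langle f_j,h_j\rangle>3/4$ and $\|Ah_j\|<1/j$. Starting from $\eta_0=1$, choose positive numbers with

$$\rho_j=\eta_{j-1}/b_j,\qquad\eta_j\le\eta_{j-1}/2,\qquad\eta_j\|g_j\|\le\rho_j/4.$$

Define

$$D=\{f\in L\mid f\cdot\nu_j\le\eta_j\text{ a.e. for all }j\ge1\},\qquad K_0=D\cap\ker A.$$

Then $D=a+C$, where $a=\sum_j\eta_j\nu_j$ and $C=\{f\in L\mid f\cdot\nu_j\le0\text{ a.e. for all }j\}$ is a decomposable closed convex cone containing $-a$. Apply (4) to $C$ and $d=-Aa$, and translate by $a$. Writing $D_F=a+C_F$, we obtain a $\kappa$ such that

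$$\operatorname{dist}(f,K_0)\le\kappa\|Af\|\qquad(f\in D_F,\ \|f\|\le1).\tag{3.1.1}$$

We have $h_j\cdot\nu_i=0$ for $i\ge j$, and $|\rho_jh_j|\le\eta_i$ for $i<j$. Thus $\pm\rho_jh_j\in D$. Since $0\in K_0$, Lemma 2.4(1) gives $\rho_jh_j\in D_F$.

Let $k=P_{K_0}(\rho_jh_j)$, so that $\|k\|\le\rho_j$. As $k\in L\cap\ker A$,

$$\langle f_j,k\rangle=\langle g_j,k\rangle\le\int|g_j'|\,(\nu_j\cdot k)\,d\mu+\frac{\rho_j}4\le\eta_j\|g_j\|+\frac{\rho_j}4\le\frac{\rho_j}2.$$

Therefore $\|\rho_jh_j-k\|\ge\langle f_j,\rho_jh_j-k\rangle>\rho_j/4$. But (3.1.1) bounds this distance by $\kappa\rho_j/j$, which is impossible for large $j$. ∎

In many problems the data involve only some components of $f(t)$. The boundedness requirement in (3) can then be dropped, and the criterion simplifies. The next theorem applies, in particular, when $H$ is infinite-dimensional and $Af$ depends only on finitely many functions $f\cdot h_i$, with $h_i\in H$.

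**Theorem 3.2.** *Suppose that $H=H_0\oplus H_1$ orthogonally, that $\dim H_1\ge\dim H_0$, and that $A$ vanishes on $L_2(\mu;H_1)$. Then these conditions are equivalent.*

(1) *Equation* (2.7.1) *is solvable for every decomposable closed convex cone $C$, every $d\in AC$, and every $x\in X$.*

(2) *$AL$ is closed for every $L\in\mathcal L$.*

(3) *For every increasing sequence $(L_j)$ in $\mathcal L$, the spaces $AL_j$ are closed and eventually constant.*

(4) *$A$ satisfies the chain condition.*

*Proof.* (1) ⇒ (2). Take $C=L$ and $d=0$, so that $G=L$. For $x\in L\ominus(L\cap\ker A)$, formula (2.7.3) reads $0=x+P_LA^*y$. Thus $P_LA^*$ has the closed range $L\ominus(L\cap\ker A)$. Its adjoint $AP_L$ then has closed range too.

(2) ⇒ (3). Let $Q$ be the orthogonal projection onto $X_0=L_2(\mu;H_0)$. The operator $S=\sum_{j\ge1}2^{-j}QP_{L_j}|_{X_0}$ is a positive contraction commuting with every $\chi_E$. Let $U\colon H_0\to H_1$ be a linear isometry, acting pointwise on functions. Then

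$$Jf=S^{1/2}f+U(I-S)^{1/2}f$$

defines an isometry of $X_0$ into $X$ commuting with every $\chi_E$. Hence $L'=JX_0\in\mathcal L$. Since $A=AQ$ and $AJ=AS^{1/2}$,

$$\|P_{L'}A^*y\|^2=\|S^{1/2}A^*y\|^2=\sum_{j\ge1}2^{-j}\|P_{L_j}A^*y\|^2.$$

Comparing null spaces, we see that the closed space $AL'$ is the closure of $\bigcup_jAL_j$. If $AL_j\ne AL'$, choose a unit vector $y\in AL'\ominus AL_j$. The first $j$ terms of the sum vanish, so (2.2.1) gives $\gamma(L')^2\le2^{-j}\|A\|^2$. Since $\gamma(L')>0$, this can happen for only finitely many $j$.

Finally, (3) ⇒ (4) follows from (2.2.2), and (4) ⇒ (1) from Theorem 2.7. ∎

Some restriction on the cones, such as decomposability over a nontrivial measure space, is unavoidable.

**Theorem 3.3.** *Equation* (2.7.1) *is solvable for all closed convex cones $C\subset X$, all $d\in AC$, and all $x\in X$ if and only if $A$ has finite rank or is bounded below. When $T$ is a single point, this is equivalent to the chain condition.*

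*Proof.* Regard $X$ as a space of functions on one point. Operators of either kind satisfy the chain condition, which implies solvability.

Conversely, assume solvability. The proof of (1) ⇒ (2) in Theorem 3.2 did not use the splitting of $H$, so $AX$ is closed. If $\ker A=\{0\}$, then $A$ is bounded below. It remains to exclude the case in which there are a unit vector $w\in\ker A$ and an infinite orthonormal sequence $(e_i)$ in $(\ker A)^\perp$.

The set

$$D=\{f\mid\langle f,w+ie_i\rangle\le2^{-i}\ (i=1,2,\dots)\}$$

is a translate of a closed convex cone by $\sum_i2^{-i}i^{-1}e_i$. Thus (2.7.1) is solvable for $D$ with datum zero. Here $K=\{f\in\ker A\mid\langle f,w\rangle\le0\}$, so $P_K(w)=0$.

Put $f_j=2^{-j}(w-\sum_{i>j}i^{-1}e_i)$. Both $f_j$ and $-2w-f_j$ lie in $D$, and their midpoint lies in $K$. Hence $f_j\in D_F$. By (2.7.3) with $x=w$, there is a $y$ such that $\langle w+A^*y,f_j\rangle\le0$ for all $j$. This gives

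$$1\le\|y\|\,\|A\|\Big(\sum_{i>j}i^{-2}\Big)^{1/2},$$

which fails for large $j$. ∎

Our last result in this section shows that the example at the end of Section 2 is a scalar phenomenon.

**Theorem 3.4.** *Let $\dim H\ge2$, and suppose that $A$ satisfies the chain condition. Then there are a measurable set $S$, a closed subspace $W\subset\chi_{T\setminus S}X$, and finitely many $f_1,\dots,f_p\in X$ such that*

$$A^*Y=\chi_SX\oplus W,\qquad\|m\|\le\sum_{i=1}^p\int|m\cdot f_i|\,d\mu\quad(m\in W).\tag{3.4.1}$$

*For purely atomic $\mu$ and $\dim H\ge2$, the chain condition holds if and only if $A^*Y=\chi_SX\oplus W$ with $W$ finite-dimensional.*

*Proof.* Let $T\setminus S$ be the essential union of the supports of the elements of $\ker A$. Put $L=\chi_{T\setminus S}X$ and $W=L\ominus\ker A$. Since $A$ has closed range, $A^*Y=\chi_SX\oplus W$. We may assume that $W\ne\{0\}$.

There is a $w\in\ker A$ that is nonzero a.e. off $S$. Indeed, take $w_i$ in the unit ball of $\ker A$ whose supports cover $T\setminus S$. For almost every $t\notin S$, the series $\sum_is^iw_i(t)$ is a nonzero analytic function of $s\in(0,1/2)$. By Fubini's theorem, almost every $s$ gives a suitable $w$.

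Put $\omega=\operatorname{sgn}w$. Since $\dim H\ge2$, there is a direction field $\omega'\in L$ with $|\omega'|=|\omega|$ and $\omega'\cdot\omega=0$. To obtain it, project two fixed orthonormal vectors onto $\omega(t)^\perp$ for $t\notin S$, and normalize the first nonzero result.

Take $\beta,\theta,\Phi$ from Lemma 2.5, enlarging $\Phi$ to contain $\omega$. Call a direction field $\nu\in L$ *admissible* if it satisfies (2.5.1), and write $V_\nu=L\ominus L_\nu=\{\varphi\nu\mid\varphi\in L_2(\mu)\}$. With $b=\|A\|/\beta$, we have

$$\operatorname{dist}(m,W\cap V_\nu)\le b\operatorname{dist}(m,V_\nu)\qquad(m\in W,\ \nu\text{ admissible}).\tag{3.4.2}$$

To see this, write $m=P_LA^*y$ and let $y_1$ be the projection of $y$ onto $AL_\nu$. Then $P_LA^*(y-y_1)\in W\cap V_\nu$, and $\beta\|y_1\|\le\|P_{L_\nu}m\|$ by (2.2.1).

It suffices, after rescaling $\Phi$, to exclude unit vectors $m_j\in W$ with $\int|m_j\cdot f|\,d\mu\to0$ for all $f\in\Phi$. Given such vectors, put $\nu_j=\chi_{\{|m_j|>1/(2b)\}}\operatorname{sgn}m_j$. As in the proof of Theorem 2.7, $\|\nu_j\cdot f\|\to0$ for $f\in\Phi$. Since $\operatorname{dist}(m_j,V_{\nu_j})\le1/(2b)$, inequality (3.4.2) gives $W\cap V_{\nu_j}\ne\{0\}$ for large $j$.

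We now rotate $\nu_j$ until it is orthogonal to $w$. Where $|\nu_j\cdot\omega|\le1/2$, put $\nu_j'=\operatorname{sgn}(\nu_j-(\nu_j\cdot\omega)\omega)$. On the remaining set, whose measure tends to zero, put $\nu_j'=\pm\omega'$, with the sign chosen so that $\nu_j\cdot\nu_j'\ge0$. Then $\nu_j'\cdot w=0$, and $\|\nu_j'\cdot f\|\to0$ for $f\in\Phi$. The fields

$$\sigma_s=\operatorname{sgn}((1-s)\nu_j+s\nu_j'),\qquad0\le s\le1,$$

depend continuously on $s$ in the supremum norm, and $|\sigma_s\cdot f|\le\sqrt2\,(|\nu_j\cdot f|+|\nu_j'\cdot f|)$. For a fixed large $j$, all of them are therefore admissible. By (3.4.2), the property $W\cap V_\nu\ne\{0\}$ passes from $\nu$ to any admissible field within $1/(2b)$ of $\nu$ in the supremum norm. After finitely many steps we obtain a nonzero $m\in W\cap V_{\nu_j'}$.

The field $\nu=\operatorname{sgn}m$ is admissible and pointwise orthogonal to $w$. For small $s>0$, the field $\zeta_s=(\cos s)\nu+(\sin s)|\nu|\omega$ is admissible too. By (3.4.2), there are $u_s\in W\cap V_{\zeta_s}$ with $u_s\to m$ as $s\to0$. Then $\varphi_s=u_s\cdot\zeta_s\to|m|$ in $L_2(\mu)$, while

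$$0=\langle u_s,w\rangle=\sin s\int\varphi_s|w|\,d\mu.$$

Hence $\int|m|\,|w|\,d\mu=0$, a contradiction. This proves (3.4.1).

Let $\mu$ be purely atomic. An infinite orthonormal sequence $(m_j)$ in $W$ would satisfy $m_j\cdot f_i\to0$ on each atom. Since $\int_E|m_j\cdot f_i|\,d\mu\le\|\chi_Ef_i\|$, the convergence would hold in $L_1(\mu)$, contrary to (3.4.1). Conversely, if $A^*Y=\chi_SX\oplus W$ with $W$ finite-dimensional, then $\|Af\|$ is equivalent to $\|\chi_Sf\|+\|P_Wf\|$. The map $f\mapsto\chi_Sf$ has $\gamma(L)\ge1$ for every $L\in\mathcal L$, so Proposition 2.8 and (2.2.1) give the chain condition. ∎

## 4. Best Interpolation of Fourier Data from the Positive, Increasing, and Convex Cones

Let $T=\mathbb R/\mathbb Z$ with Lebesgue measure, let $\Lambda=-\Lambda\subset\mathbb Z$, and let $h_1,\dots,h_q\in H$. Let $Y$ consist of the functions in $L_2(T;\mathbb R^q)$ whose Fourier coefficients vanish off $\Lambda$, and define

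$$Af=P_Y(f\cdot h_1,\dots,f\cdot h_q).$$

The equation $Af=d$ prescribes the Fourier coefficients of each $f\cdot h_i$ on $\Lambda$, and $A^*y=\sum_iy_ih_i$.

**Theorem 4.1.** (1) *Suppose that each nonzero integer has at most $r$ representations $\lambda-\lambda'$ with $\lambda,\lambda'\in\Lambda$, for some fixed $r$. Then $A$ satisfies the chain condition.*

(2) *Let $\Lambda$ be any symmetric set, $q=1$, $h_1\ne0$, and $\dim H\ge2$. Then* (2.7.1) *is solvable for all decomposable closed convex cones, all admissible data, and all $x$ if and only if, for every $E\subset T$ of positive measure, there is a constant $c_E$ with*

$$\|y\|\le c_E\|\chi_Ey\|\qquad(y\in Y).\tag{4.1.1}$$

*In that case $A$ satisfies the chain condition.*

*Proof.* For $L\in\mathcal L$, let $M(t)$ be the Gram matrix of the vectors $(P_Lh_i)(t)$, where $h_i$ is regarded as a constant function. By Lemma 2.1, $M$ is bounded and

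$$\langle AP_LA^*y,y\rangle=\int y^{\mathsf T}My\,d\mu.\tag{4.1.2}$$

The space $AL$ is closed if and only if $AP_LA^*$ has closed range.

(1) Enlarging $H$ to $H\oplus H$ preserves the members of $\mathcal L$ and their moduli. We may therefore assume that Theorem 3.2 applies, and need only show that each $AL$ is closed. We adapt Zygmund's argument for lacunary series [19, Chap. V].

Write $AP_LA^*=\hat M(0)+N$. In the exponential basis of the complexification of $Y$, the operator $N$ has blocks $\hat M(\lambda-\lambda')$ off the diagonal and zero on it. The sum of the squared moduli of its entries is at most $r\sum_{i,l}\|M_{il}\|^2$. Thus $N$ is compact.

If $\hat M(0)v=0$, then $Mv=0$ a.e., since $M$ is positive semidefinite. Hence $AP_LA^*$ vanishes on the functions in $Y$ with values in $\ker\hat M(0)$. On their orthogonal complement it is an invertible operator plus a compact one. Its range is therefore closed.

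(2) Theorem 3.2 applies with $H_0=\operatorname{span}\{h_1\}$. The scalar weight $M$ either vanishes a.e. or is bounded below on a set of positive measure. Under (4.1.1), formula (4.1.2) shows that $AP_LA^*$ is zero or invertible. Thus every $AL$ is closed, and all the conditions of Theorem 3.2 hold.

Conversely, assume solvability. For $L=\chi_EX$, the space $AL$ is closed, and its orthogonal complement consists of the $y\in Y$ vanishing on $E$. By (2.2.1), it suffices to show that no nonzero $y\in Y$ vanishes on a set of positive measure.

Suppose that $\Omega=\{y\ne0\}$ has measure strictly between $0$ and $1$. The function $\psi(s)=\mu((\Omega+s)\setminus\Omega)$ tends to zero with $s$. It is positive at irrational $s$, by ergodicity of irrational rotations. Choose irrational $s_j$ with $\psi(s_{j+1})<\psi(s_j)/3$, and put

$$\Omega_j=\Omega\cup\bigcup_{i\ge j}(\Omega+s_i).$$

Then $\mu(\Omega_{j+1}\setminus\Omega)<\psi(s_j)$. So $y(\cdot-s_j)\in Y$ vanishes off $\Omega_j$, but not off $\Omega_{j+1}$. The spaces $A(\chi_{T\setminus\Omega_j}X)$ are therefore strictly increasing, contrary to Theorem 3.2. ∎

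The hypothesis of (1) holds, for instance, for $\Lambda=\{0,\pm1,\pm2,\pm4,\pm8,\dots\}$. Indeed, if $\lambda-\lambda'=n\ne0$, then $\max\{|\lambda|,|\lambda'|\}$ lies between $|n|/2$ and $2|n|$.

In the following examples $\Lambda$ satisfies the hypothesis of (1). We use the fact that, for a cone, Lemma 2.4(1) becomes

$$C_F=\{c\in C\mid\rho k-c\in C\text{ for some }k\in K,\ \rho>0\}.\tag{4.1.3}$$

### Example (The Cone of Positive Semidefinite Functions)

Let $H$ be the space of real symmetric matrices of a fixed order, with the trace inner product, and let $(h_i)$ be an orthonormal basis. Let $C$ consist of the functions that are positive semidefinite a.e. Then $K$ is the set of such functions with prescribed Fourier coefficients on $\Lambda$. Assume that $K\ne\varnothing$.

Let $k_0\in K$ be a convergent convex combination, with positive coefficients, of a dense sequence in $K$. Let $Q(t)$ be the orthogonal projection onto the range of $k_0(t)$. The closed cone $\{f\in C\mid f=QfQ\}$ contains the dense sequence, hence $K$, and hence $C_F$ by (4.1.3). Each of its elements $f$ is the limit of the functions $\chi_{\{f\preceq jk_0\}}f\in C_F$. This cone is therefore $G$, and Theorem 2.7 gives

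$$P_K(x)=\big(Q(x+y)Q\big)_+.$$

Here the subscript denotes the positive part of a matrix, and $y$ is any square-integrable symmetric matrix function with spectrum in $\Lambda$ for which the right side interpolates. Such a $y$ always exists.

For matrices of order one, $Q$ is a characteristic function. We then obtain the formula of [15] and [5, Theorem 3.2], now with infinitely many interpolation conditions.

### Example (The Cones of Increasing and Convex Functions)

Let $H=L_2(a,b)$. Let $C$ consist of the square-integrable functions $f(t,s)$ that are increasing in $s$ for almost every $t$, or of those that are convex in $s$ for almost every $t$. Prescribe

$$\int_0^1\!\int_a^bf(t,s)\,h_l(s)\,e^{-2\pi i\lambda t}\,ds\,dt\qquad(\lambda\in\Lambda,\ l=1,\dots,q).$$

For all admissible data and all $x$, there are $y_1,\dots,y_q\in L_2(T)$ with spectra in $\Lambda$ such that

$$P_K(x)=P_{C_F}\Big(x+\sum_{l=1}^qy_l(t)h_l(s)\Big),$$

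where $C_F$ is given by (4.1.3). The estimates (2.7.2) and (2.7.4) hold as well. By Proposition 2.8, finitely many further conditions $\langle f,x_i\rangle=d_i$ may be imposed in either example, provided the data remain admissible. They add a linear combination of the $x_i$ to the perturbation.

For $q=1$ and $h_1\ne0$, Theorem 4.1(2) extends this example to every symmetric spectrum satisfying (4.1.1). General background on such spectra may be found in [17], and on faces of convex sets in [12].

## References

1. J. Antezana, G. Corach, M. Ruiz, and D. Stojanoff, Weighted projections and Riesz frames, arXiv:math/0411326.
2. J. M. Borwein and H. Wolkowicz, A simple constraint qualification in infinite dimensional programming, *Math. Programming* **35** (1986), 83–96.
3. P. G. Casazza, Characterizing Hilbert space frames with the subframe property, arXiv:math/9811149.
4. C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, *Constr. Approx.* **6** (1990), 35–64.
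5. C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, II, *J. Approx. Theory* **71** (1992), 213–238.
6. F. Deutsch, W. Li, and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* **90** (1997), 385–414.
7. M. S. Gowda and M. Teboulle, A comparison of constraint qualifications in infinite-dimensional convex programming, *SIAM J. Control Optim.* **28** (1990), 925–935.
8. F. Hiai and H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, *J. Multivariate Anal.* **7** (1977), 149–182.
9. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
10. V. Jeyakumar and H. Mohebi, Limiting ε-subgradient characterizations of constrained best approximation, *J. Approx. Theory* **135** (2005), 145–159.
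11. T. Kato, "Perturbation Theory for Linear Operators," Springer-Verlag, Berlin, 1966.
12. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, 1970.
13. J. F. Peña, J. C. Vera, and L. F. Zuluaga, Duality of Hoffman constants, arXiv:2312.09858.
14. C. Pouchol, E. Trélat, and C. Zhang, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel–Rockafellar duality, arXiv:2603.11859.
15. C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.
16. G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* **112** (1989), 189–193.
17. V. Havin and B. Jöricke, "The Uncertainty Principle in Harmonic Analysis," Springer-Verlag, Berlin, 1994.
18. G. Wachsmuth, Slater conditions without interior points for programs in Lebesgue spaces with pointwise bounds and finitely many constraints, preprint, 2022.
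19. A. Zygmund, "Trigonometric Series," Vol. I, 2nd ed., Cambridge Univ. Press, Cambridge, 1959.
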